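\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gap}{\operatorname{gap}}

\title{A Short Proof of the Generalization Bound for\\ Selective State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective state-space models (SSMs) are the sequence layers of the Mamba architecture. Honarpisheh, Bozdag, Camps and Sznaier bounded their generalization gap by covering each parameter and applying Dudley's integral. We give a proof that uses neither covers nor chaining. After rescaling, the parameters lie in a single $\ell_1$ ball, on which the model is Lipschitz in the Euclidean norm, and a short contraction argument due to Maurer finishes the proof. The resulting bound is explicit, saves a logarithm of the sample size, and replaces the square root of the number of channels by a logarithmic factor. We also identify the constants hidden in the original statement, and show by a counterexample that its growth rate for unstable models needs a correction.
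\end{abstract}

\section{Introduction}

State-space models process a sequence through a linear recurrence, at a cost linear in its length \cite{s4}. When the recurrence is time-invariant, generalization can be studied through the impulse response of the system \cite{racz,liu}. The selective SSMs of Mamba \cite{mamba} have no fixed impulse response, since their step size and their input and output matrices depend on the input.

Honarpisheh et al.\ \cite[Theorem 3.3]{source} obtained a generalization bound for these models, which is independent of the sequence length when the state matrix is stable. Their proof adapts the covering method developed for neural networks and Transformers \cite{bft,edelman,trauger}. It passes through eighteen lemmas, among them two imported covering theorems and an optimization over cover radii, and it also uses Gelfand's formula and Dudley's integral. We know of no other proof of their theorem.

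We observe that the perturbation estimate used to assemble the covers is already enough to bound the Rademacher complexity, once it is written in the Euclidean norm. Our contributions are the following.

\begin{itemize}
\item[] \textbf{Theoretically}, we prove an explicit and sharper form of the bound from two short lemmas and one Lipschitz estimate. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}. The only result it takes from learning theory is the textbook Rademacher bound, which \cite{source} also uses.
\item[] \textbf{Analytically}, we determine how the original statement must be read. Its hidden constant cannot be absolute. For unstable models, its growth rate must be computed from the largest step size, unless the hidden constant may also depend on the weight bounds. We prove the bound under that reading too.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

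For a matrix $X$, we write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, $\|X\|_{1,1}$ for the sum of the absolute values of its entries, and $\|X\|_{2,1}$ for the sum of the Euclidean norms of its columns. Thus $\|X\|_2\le\|X\|_F\le\|X\|_{2,1}$. The Kronecker product of two vectors satisfies $\|a\otimes b\|_2=\|a\|_2\|b\|_2$. There are $d$ channels, $N$ states per channel, $T$ time steps and $m$ samples.

\subsection{State-Space Models}

We use the model of \cite{source}. Its parameters are $\theta=(A,W_B,W_C,p,q,w)$, where $A\in\R^{Nd\times Nd}$ is the continuous-time state matrix, $W_B,W_C\in\R^{N\times d}$, $p\in\R$ and $q,w\in\R^d$. Together they have $P=N^2d^2+2Nd+2d+1$ entries. On an input $u[0],\dots,u[T]\in\R^d$, the model starts from $x[0]=0$ and computes
\begin{align*}
\Delta[t]&=\ln\bigl(1+e^{p+q^\top u[t]}\bigr),\\
x[t+1]&=e^{\Delta[t]A}x[t]+\Delta[t]\,\bigl(u[t]\otimes W_Bu[t]\bigr),\\
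h_\theta(u)&=\bigl(w\otimes W_Cu[T]\bigr)^\top x[T].
\end{align*}
Write $k=T-1-t$, and let $\tau_t=\Delta[k+1]+\dots+\Delta[T-1]$ be the sum of the last $t$ step sizes, with $\tau_0=0$. Unrolling gives
\begin{equation}\label{eq:unroll}
h_\theta(u)=\sum_{t=0}^{T-1}\Delta[k]\,\bigl(w\otimes W_Cu[T]\bigr)^\top e^{\tau_tA}\bigl(u[k]\otimes W_Bu[k]\bigr).
\end{equation}
Let $n\le Nd$ bound the number of nonzero entries in a column of $A$. The block-diagonal matrices of \cite{source} have $n=N$, and the diagonal matrices of Mamba have $n=1$.

\section{Generalization Bounds for Selective SSMs}

Let $S=\{(u_{(i)},z_{(i)})\}_{i=1}^m$ be an i.i.d.\ sample, $l$ a loss function and $\Theta$ a nonempty set of parameters. We wish to bound
\[
\gap(S)=\sup_{\theta\in\Theta}\Bigl|\E_{u,z}\,l(h_\theta(u),z)-\frac1m\sum_{i=1}^m l(h_\theta(u_{(i)}),z_{(i)})\Bigr|.
\]
The starting point is the usual consequence of symmetrization and McDiarmid's inequality.

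\begin{theorem}[{\cite[Theorem 3.3]{mohri}}]\label{thm:standard}
Suppose $|l|\le\mathfrak c_l$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap(S)\le\frac2m\,\E_{S,\sigma}\sup_{\theta\in\Theta}\sum_{i=1}^m\sigma_i\,l(h_\theta(u_{(i)}),z_{(i)})+2\mathfrak c_l\sqrt{\frac{\ln(2/\delta)}{2m}}.
\]
\end{theorem}

The cited statement is one-sided and concerns functions with values in $[0,1]$. The form above follows by applying it to $(\mathfrak c_l\pm l)/(2\mathfrak c_l)$ at level $\delta/2$.

\subsection{Main Result}

The following hypotheses are imposed on all inputs and all $\theta\in\Theta$. We take $\B_u,\B_B,\B_C,\B_w>0$.

\begin{assumption}[Input]\label{ass:first}
$\|u[t]\|_2\le\B_u$ at every time $t$.
\end{assumption}

\begin{assumption}[Parameters]
$|p-p_0|\le\B_p$, and
\begin{align*}
\|W_B\|_2&\le\B_B, & \|W_C\|_2&\le\B_C, & \|w\|_2&\le\B_w, & \|q\|_2&\le\B_q,\\
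\|W_B\|_{1,1}&\le\M_B, & \|W_C\|_{1,1}&\le\M_C, & \|w\|_1&\le\M_w, & \|q\|_1&\le\M_q.
\end{align*}
\end{assumption}

\begin{assumption}[Loss function]
$|l|\le\mathfrak c_l$, and $l$ is $\mathfrak l_l$-Lipschitz in its first argument.
\end{assumption}

\begin{assumption}[State matrix]\label{ass:last}
$\|A\|_2\le\B_A$, $\|A\|_{2,1}\le\M_A$, and every eigenvalue of $A$ has real part at most $s_A$.
\end{assumption}

These are the assumptions of \cite{source}, with the roles of $p$ and $s_A$ spelled out. The bound there is a function of these two numbers, and its proof uses the same values for the whole class. Taking $\B_p=0$ gives a single value of $p$, while $\B_p>0$ lets $p$ be learned in any bounded interval.

Fix $\eta>0$ and define
\begin{gather*}
\Delta_\pm=\ln\bigl(1+e^{p_0\pm(\B_p+\B_q\B_u)}\bigr),\qquad \M_\Delta=\Delta_+,\qquad
\rho_\pm=e^{(s_A+\eta)\Delta_\pm},\qquad \rho=\max(\rho_-,\rho_+),\\
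S_1=\sum_{t=0}^{T-1}\rho^t,\qquad S_2=\sum_{t=0}^{T-1}t\rho^t,\qquad
K=\sup_{\theta\in\Theta,\ \tau\ge0}e^{-(s_A+\eta)\tau}\|e^{\tau A}\|_2.
\end{gather*}
The constant $K\ge1$ measures transient growth. Lemma~\ref{lem:transient} shows that $K\le e^{\M_A^2/(2\eta^2)}$ in every dimension, and that $K=1$ when the state matrices are normal, as they are in Mamba.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:last}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\gap(S)\le\frac{9\,\mathfrak l_l\,\cC}{\sqrt m}+2\mathfrak c_l\sqrt{\frac{\ln(2/\delta)}{2m}},
\end{equation}
where, with $\Gamma=K^2\M_\Delta\B_w\B_B\B_C\B_u^3$ and $\Lambda=S_1/\M_\Delta+\B_AS_2$,
\begin{equation}\label{eq:capacity}
\cC=\Gamma\sqrt{\ln(2P)}\left[S_1\Bigl(\frac{\M_w}{\B_w}+\frac{\M_B}{\B_B}+\frac{\M_C}{\B_C}\Bigr)+\Lambda(\B_p+\B_u\M_q)+\sqrt n\,\M_\Delta\M_AS_2\right].
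\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
Each summand of \eqref{eq:unroll} is linear in each of five factors. Changing them one at a time gives a Lipschitz constant for each of the six parameters. Multiply each parameter by its constant, and stack the results into a vector $v\in\R^P$. The model is then $\sqrt6$-Lipschitz in $v$, and the assumptions give $\|v\|_1\le\cC/\sqrt{\ln(2P)}$. By contraction (Lemma~\ref{lem:contraction}), Lipschitz functions of $v$ may be replaced by Gaussian linear functions. Their supremum over an $\ell_1$ ball is a maximum of $2P$ Gaussian variables. Appendix~\ref{app:main} gives the details.
\end{proof}

The theorem of \cite{source} is stated under the convention $\M_\bullet=\B_\bullet$ for $\bullet\in\{A,B,C,q,w\}$. It asserts that, with probability $1-\delta$,
\begin{equation}\label{eq:source}
\gap(S)\le\frac{12\,\mathfrak l_l\,\cC'}{\sqrt m}\Bigl(1+\ln\frac{\mathfrak c_l\sqrt m}{3\cC'}\Bigr)+3\mathfrak c_l\sqrt{\frac{\ln(2/\delta)}{2m}}
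\end{equation}
for a capacity $\cC'=\tilde{\mathcal O}(\cC_0)$, where $\tilde{\mathcal O}$ hides logarithms of $N$ and $d$, and
\[
\cC_0=\M_\Delta\B_w\B_u^3\B_B\B_C\B_AS_2\bigl(\M_\Delta^{2/3}N^{1/3}d^{1/3}+\B_q^{2/3}\B_u^{2/3}\bigr)^{3/2}.
\]
The right side of \eqref{eq:source} becomes negative when $\cC'$ is large, so we always read it in the range where its logarithm is nonnegative. Whenever we discuss $\cC_0$, we adopt the convention above and assume $T\ge2$ and $\B_A>0$, since otherwise $\cC_0=0$. Theorem~\ref{thm:main} needs none of these restrictions.

\begin{corollary}[{The bound of \cite[Theorem 3.3]{source}}]\label{cor:source}
Let $\beta=(1+1/\rho)/(\M_\Delta\B_A)$. Inequality \eqref{eq:source} holds with probability at least $1-\delta$ for
\[
\cC'=K^2(1+3\beta)(1+\B_p/\M_\Delta)\,\sqrt{\ln(2P)}\;\cC_0.
\]
The factor in front of $\sqrt{\ln(2P)}$ is bounded independently of $T,N,d,m,\B_w,\B_B,\B_C$ and the loss.
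\end{corollary}

\begin{remark}[\textbf{Relation to the printed statement}]\label{rem:printed}
Three points deserve comment.
\begin{enumerate}
\item The factors involving $K$ and $\beta$ are also absorbed into $\tilde{\mathcal O}$ in \cite{source}. The first corresponds to the initial terms discarded in the remark after Lemma E.6 there. The second corresponds to dropping $S_1$ in favor of $S_2$ at the end of that proof.
\item The rate printed in \cite{source} is $\rho_-$. It equals $\rho$ in the stable case $s_A+\eta<0$. In the unstable case $\rho=\rho_+$, and Section~\ref{sec:reading} treats the printed rate.
\item Our $S_2$ is the sum computed in Lemma E.6 of \cite{source}. The closed form in the statement of the theorem has one sign reversed. This makes it larger than $S_2$ for $\rho<1$, where the corollary therefore covers it, and negative for $\rho>1$.
\end{enumerate}
\end{remark}

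\section{Analysis}

Table~\ref{tab:compare} compares the two proofs. We now read off the consequences of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\caption{\textbf{The two proofs and the bounds they give.}}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Honarpisheh et al.\ \cite{source} & Theorem~\ref{thm:main}\\
\midrule
Size of the parameter set & six covers with optimized radii & one $\ell_1$ norm\\
Rademacher complexity & Dudley's integral & Lemma~\ref{lem:contraction}\\
Growth of $e^{\tau A}$ & Gelfand's formula, for large $\tau$ & Lemma~\ref{lem:transient}, for all $\tau$\\
Perturbation of $e^{\tau_tA}$ & telescoping over $t$ factors & one integral\\
\midrule
Rate in $m$ & $m^{-1/2}\ln m$ & $m^{-1/2}$\\
Dimension, up to logarithms & $\sqrt{Nd}$ & $\sqrt N$, or $1$ for diagonal $A$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Length Independence.} If $s_A<0$, choose $\eta<|s_A|$. Then $\rho<1$, $S_1\le1/(1-\rho)$ and $S_2\le\rho/(1-\rho)^2$, so the bound is uniform in $T$.

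\textbf{Attention.} Setting $A=0$, $q=0$ and $p=\ln(e-1)$ turns \eqref{eq:unroll} into linear attention. With $s_A=0$ and $\eta=1/T$, we have $K=\M_\Delta=1$ and $S_1\le eT$. Only the first term in the bracket of \eqref{eq:capacity} remains. When $\M_\bullet=\B_\bullet$, it gives $\cC\le3eT\B_w\B_B\B_C\B_u^3\sqrt{\ln(2P)}$, which recovers \cite[Proposition 3.4]{source}.

\subsection{The Hidden Constant and the Unstable Rate}\label{sec:reading}

The two results of this subsection are not used in proving Theorem~\ref{thm:main} or Corollary~\ref{cor:source}. The first shows that no proof can avoid the first two points of Remark~\ref{rem:printed}.

\begin{proposition}\label{prop:necessary}
Let $m=100$, $d=200$ and $\delta=1/2$. In each of the following cases there is a sequence of examples, with $N\le3$, $\B_p=0$ and a fixed loss, along which \eqref{eq:source} with $\cC'=a\,\cC_0$ eventually fails for every constant $a>0$.
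\begin{enumerate}
\item[(a)] The models are unstable, $\cC_0$ is computed from $\rho_-$, and only $T$ and $\B_w$ vary.
\item[(b)] The models are stable and $K=1$.
\item[(c)] The models are stable and $\beta$ is bounded.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:necessary}. By part (a), the printed unstable rate is false if the displayed dependence on $\B_w$ is taken at face value. One may instead let $\tilde{\mathcal O}$ hide every constant in the assumptions. The printed rate is then valid, because the gap of a bounded loss grows only polynomially in $T$.

\begin{proposition}\label{prop:poly}
Let $\mathcal O$ and $\tilde{\mathcal O}$ hide $\eta$ and all constants in Assumptions~\ref{ass:first}--\ref{ass:last}. With probability at least $1-\delta$,
\begin{equation}\label{eq:poly}
\gap(S)\le\mathcal O\Bigl(T(T+\ln m)\sqrt{\frac{Nd\ln(2P)}{m}}\Bigr)+2\mathfrak c_l\sqrt{\frac{\ln(2/\delta)}{2m}}.
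\end{equation}
Consequently, for $s_A+\eta>0$, inequality \eqref{eq:source} holds with $\cC'=\tilde{\mathcal O}(\cC_0)$ even if $\cC_0$ is computed from $\rho_-$.
\end{proposition}

Appendix~\ref{app:poly} deduces this from Theorem~\ref{thm:main} by a union bound over a finite net.

\section{Conclusion and Future Work}

The generalization bound for selective SSMs follows from the Lipschitz continuity of the model on an $\ell_1$ ball of parameters. The covering theory of attention is not needed for it. Since the architecture enters only through one Lipschitz estimate, it would be natural to try the same argument on stacks of selective layers.

\section{Limitations}

Like \cite{source}, we treat a single layer, a bounded Lipschitz loss, and training and test data with the same distribution. Our bound on $K$ can be very large for non-normal state matrices. We do not claim that it, or the power of $T$ in \eqref{eq:poly}, is optimal.

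\appendix

\section{Related Work}

\textbf{Selective SSMs.} The closest work is \cite{source}. From it we take the unrolled formula, the bounds on the step size, and the perturbation of one factor at a time that produces $S_1$ and $S_2$. Other statistical results concern polynomial descriptions of selective layers \cite{cohen}, filtering tasks \cite{tang}, and minimax rates for fractional Brownian inputs \cite{xodarev}. Humphries and Midgley \cite{humphries} bound the sensitivity of the state to the input at every length.

\textbf{Contraction.} Lemma~\ref{lem:contraction} is the Gaussian case of Maurer's vector-contraction inequality \cite{maurer}, specialized to an $\ell_1$ ball. The proof we include is his, and it extends an argument of Meir and Zhang \cite{meir}. An earlier route goes through Slepian's inequality \cite{bm}. Lipschitz dependence on parameters is a familiar source of generalization bounds, through covers \cite{long} or Gaussian comparison \cite{paquin}. Our contribution is to apply contraction to the rescaled parameters of a selective SSM. Appendix~\ref{app:poly} combines this with the standard separation of large and small coordinates, and with parameter counting of the kind used for recurrent networks in \cite{chen}.

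\textbf{Matrix exponentials.} The integral formula for $e^X-e^Y$ and the use of the Schur form to bound $\|e^{\tau A}\|_2$ are classical; see Van Loan \cite{vanloan}. Dimension-free estimates in terms of the Frobenius norm of the nilpotent part are due to Gil' \cite{gil}. Lemma~\ref{lem:transient} is an estimate of this kind, for which we give a direct proof.

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[after Maurer \cite{maurer}]\label{lem:contraction}
Let $V$ be a nonempty subset of $\{v\in\R^P:\|v\|_1\le R\}$, and let $f_1,\dots,f_m:V\to\R$ be $L$-Lipschitz in the Euclidean norm. Then
\[
\E_\sigma\sup_{v\in V}\sum_{i=1}^m\sigma_if_i(v)\le LR\sqrt{\pi m\ln(2P)}.
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_m$ be independent $\mathcal N(0,\frac\pi2L^2I_P)$ vectors, so that $\E|g_i^\top(v-v')|=L\|v-v'\|_2\ge f_i(v)-f_i(v')$. For any bounded $F:V\to\R$,
\begin{align*}
2\,\E\sup_v\bigl[F(v)+\sigma_if_i(v)\bigr]
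&=\sup_{v,v'}\bigl[F(v)+F(v')+f_i(v)-f_i(v')\bigr]\\
&\le\E\sup_{v,v'}\bigl[F(v)+F(v')+|g_i^\top(v-v')|\bigr]
=2\,\E\sup_v\bigl[F(v)+g_i^\top v\bigr].
\end{align*}
In the last step, the absolute value can be dropped by exchanging $v$ and $v'$, and $-g_i$ has the law of $g_i$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other summands and taking their sum as $F$. With $G=\sum_ig_i$, we obtain
\[
\E\sup_v\sum_i\sigma_if_i(v)\le\E\sup_vG^\top v\le R\,\E\|G\|_\infty.
\]
Each coordinate of $G$ has variance $s^2=\pi mL^2/2$. Jensen's inequality gives $e^{\lambda\E\|G\|_\infty}\le2Pe^{\lambda^2s^2/2}$ for all $\lambda>0$, and hence $\E\|G\|_\infty\le s\sqrt{2\ln(2P)}$.
\end{proof}

\begin{lemma}\label{lem:transient}
If every eigenvalue of $A$ has real part at most $s$, then for all $\eta>0$ and $\tau\ge0$,
\[
\|e^{\tau A}\|_2\le e^{\|A\|_F^2/(2\eta^2)}\,e^{(s+\eta)\tau}.
\]
If $A$ is normal, the first factor can be omitted.
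\end{lemma}

\begin{proof}
By Schur's theorem, after a unitary change of basis $A$ is lower triangular. Let $r_i^2=\sum_{j<i}|A_{ij}|^2$. Let $y(\tau)=e^{-(s+\eta)\tau}e^{\tau A}y(0)$, and put $Q_i=\sum_{j\le i}\sup_{\tau\ge0}|y_j(\tau)|^2$, with $Q_0=0$. We have
\[
\dot y_i=(A_{ii}-s-\eta)y_i+\sum_{j<i}A_{ij}y_j.
\]
The coefficient of $y_i$ has real part at most $-\eta$, and the sum has modulus at most $r_i\sqrt{Q_{i-1}}$. Solving this scalar equation gives
\[
|y_i(\tau)|\le e^{-\eta\tau}|y_i(0)|+(1-e^{-\eta\tau})\,\frac{r_i\sqrt{Q_{i-1}}}{\eta}\le\max\Bigl(|y_i(0)|,\ \frac{r_i\sqrt{Q_{i-1}}}{\eta}\Bigr).
\]
Hence $Q_i\le(1+r_i^2/\eta^2)Q_{i-1}+|y_i(0)|^2$. By induction, $\|y(\tau)\|_2^2\le e^{\sum_ir_i^2/\eta^2}\|y(0)\|_2^2$. Finally, $\sum_ir_i^2\le\|A\|_F^2$, and every $r_i$ vanishes if $A$ is normal.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}: The Generalization Bound}\label{app:main}

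\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an input and two parameters $\theta,\theta'\in\Theta$. A prime marks a quantity computed from $\theta'$. Put $\epsilon=|p-p'|+\B_u\|q-q'\|_2$.

\emph{The exponential.} The function $\ln(1+e^x)$ is increasing and $1$-Lipschitz. So all step sizes lie in $[\Delta_-,\Delta_+]$, and $|\Delta[k]-\Delta'[k]|\le\epsilon$. It follows that $\tau_t\in[t\Delta_-,t\Delta_+]$ and $|\tau_t-\tau_t'|\le t\epsilon$. In particular, $\|e^{r\tau_tA}\|_2\le K\rho^{rt}$ for $r\ge0$, and likewise for $\theta'$. Differentiating $e^{rX}e^{(1-r)Y}$ in $r$ gives
\[
e^X-e^Y=\int_0^1e^{rX}(X-Y)e^{(1-r)Y}\,dr,
\]
and therefore
\[
\|e^{\tau_tA}-e^{\tau_t'A'}\|_2\le K^2\rho^t\|\tau_tA-\tau_t'A'\|_2\le K^2t\rho^t\bigl(\M_\Delta\|A-A'\|_F+\B_A\epsilon\bigr).
\]

\emph{The Lipschitz estimate.} The $t$-th summand of \eqref{eq:unroll} is linear in each of $w$, $W_B$, $W_C$, $\Delta[k]$ and $e^{\tau_tA}$. Its modulus is at most $\B_u^3$ times the product of their norms, which are bounded by $\B_w$, $\B_B$, $\B_C$, $\M_\Delta$ and $K\rho^t$. Replace these factors by their primed versions one at a time, use $K\le K^2$, and sum over $t$:
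\begin{multline}\label{eq:lipschitz}
|h_\theta(u)-h_{\theta'}(u)|\le\Gamma\Bigl[S_1\Bigl(\frac{\|w-w'\|_2}{\B_w}+\frac{\|W_B-W_B'\|_F}{\B_B}+\frac{\|W_C-W_C'\|_F}{\B_C}\Bigr)\\
+\Lambda\epsilon+\M_\Delta S_2\|A-A'\|_F\Bigr].
\end{multline}

\emph{Rescaling.} Listing matrices entry by entry, define
\[
v(\theta)=\Gamma\Bigl(\frac{S_1w}{\B_w},\ \frac{S_1W_B}{\B_B},\ \frac{S_1W_C}{\B_C},\ \Lambda(p-p_0),\ \Lambda\B_uq,\ \M_\Delta S_2A\Bigr)\in\R^P.
\]
The right side of \eqref{eq:lipschitz} is the sum of the Euclidean norms of the six blocks of $v(\theta)-v(\theta')$, so it is at most $\sqrt6\,\|v(\theta)-v(\theta')\|_2$. Thus each $l(h_\theta(u_{(i)}),z_{(i)})$ is a well-defined $\sqrt6\,\mathfrak l_l$-Lipschitz function of $v(\theta)$. Since $\|A\|_{1,1}\le\sqrt n\,\|A\|_{2,1}$, the assumptions give $\|v(\theta)\|_1\le\cC/\sqrt{\ln(2P)}$. By Lemma~\ref{lem:contraction}, the first term in Theorem~\ref{thm:standard} is at most $2\sqrt{6\pi}\,\mathfrak l_l\cC/\sqrt m$, and $2\sqrt{6\pi}<9$.
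\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
For $T\ge2$ we have $S_2\ge\rho$, so $S_1\le1+S_2\le\beta\M_\Delta\B_AS_2$. With $\M_\bullet=\B_\bullet$ and $n\le Nd$, the bracket in \eqref{eq:capacity} is therefore at most
\begin{multline*}
\B_AS_2\bigl[(3\beta+\sqrt{Nd})\M_\Delta+(1+\beta)(\B_p+\B_q\B_u)\bigr]\\
\le(1+3\beta)(1+\B_p/\M_\Delta)\,\B_AS_2\bigl(\M_\Delta\sqrt{Nd}+\B_q\B_u\bigr).
\end{multline*}
Since $x+y\le(x^{2/3}+y^{2/3})^{3/2}$ for $x,y\ge0$, we get $\cC\le\cC'$, and \eqref{eq:main} implies \eqref{eq:source}. The last assertion follows from Lemma~\ref{lem:transient} and $\|A\|_F\le\M_A$.
\end{proof}

\section{Proof for Proposition~\ref{prop:necessary}: Counterexamples}\label{app:necessary}

\begin{proof}
We build a model that memorizes the sample. Take $l(y,z)=\min(|y|,1)$. Let $u[t]=e_1$ for $t<T$ and $u[T]=e_J$, where $J$ is uniform on $\{1,\dots,200\}$. Fix $p=0$ and $q=e_1$, so that every step size in \eqref{eq:unroll} equals $\Delta=\ln(1+e)>1$. Let $Z$ be the $N\times N$ matrix with ones just above the diagonal and zeros elsewhere. Set
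\[
H=\Delta\sum_{t=0}^{T-1}\bigl(e^{t\Delta(sI+Z)}\bigr)_{1N}=\Delta\sum_{t=0}^{T-1}e^{st\Delta}\frac{(t\Delta)^{N-1}}{(N-1)!}.
\]
The class consists of the models
\[
A=I_d\otimes(sI+Z),\qquad W_B=e_Ne_1^\top,\qquad W_C=e_1\mathbf 1_E^\top,\qquad w=e_1/H,
\]
where $E\subset\{1,\dots,200\}$ has at most $100$ elements. The assumptions hold with $\M_\bullet=\B_\bullet$ and
\[
s_A=s,\qquad \B_u=\B_q=\B_B=1,\qquad \B_C=100,\qquad \B_w=1/H,\qquad \B_A=\|A\|_{2,1}.
\]

By \eqref{eq:unroll}, $h_\theta(u)=\mathbf 1\{J\in E\}$. Choose $E$ to be the set of values of $J$ in the sample. The training loss is then $1$ and the expected loss is at most $1/2$, so $\gap(S)\ge1/2$ for every sample.

On the other hand, $\cC_0$ is at most an absolute constant times $\B_AS_2/H$. If this ratio tends to zero, the right side of \eqref{eq:source} tends to $3\sqrt{\ln4/200}<1/4$. It does so in each of the three cases.
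\begin{enumerate}
\item[(a)] Take $N=1$, $s=1$, a fixed $\eta\le1$, and $T\to\infty$. Then $\rho_-=(1+1/e)^{1+\eta}<2$, so the sum $S_2$ computed from $\rho_-$ is at most $T^22^T$. Also $\B_A=200$ and $H\ge(1+e)^{T-1}$.
\item[(b)] Take $N=1$, $T=2$, a fixed $\eta$, and $s\to-\infty$. Then $K=1$, $\B_A=200|s|$, $S_2=(1+1/e)^{s+\eta}$ and $H\ge1$.
\item[(c)] Take $N=3$, $s=-1/T$, $\eta=1/(2T)$, and $T\to\infty$. Then $\B_A\to400$ and $\rho\to1$, so $\beta$ is bounded. Also $S_2\le T^2$, while $H\ge\frac12e^{-\Delta}\sum_{t<T}t^2=\Omega(T^3)$.\qedhere
\end{enumerate}
\end{proof}

\section{Proof for Proposition~\ref{prop:poly}: The Printed Unstable Rate}\label{app:poly}

\begin{proof}
\emph{Splitting the state matrix.} Let $r=\min(T^2,Nd)$. Write $A=A_0+XY$, where $X\in\R^{Nd\times r}$ consists of the $r$ longest columns of $A$, and $Y\in\R^{r\times Nd}$ consists of the matching rows of the identity. The column norms of $A_0$ are at most $\M_A/T^2$ and sum to at most $\M_A$, so $\|A_0\|_2\le\|A_0\|_F\le\M_A/T$.

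Let $h^0_\theta$ be the model with $A_0$ in place of $A$. These models satisfy the assumptions with $s_A=\M_A/T$. Taking $\eta=1/T$ for them gives $K=1$ and $\rho^T=\mathcal O(1)$. Their capacity \eqref{eq:capacity} is therefore $\mathcal O(T^2\sqrt{Nd\ln(2P)})$.

\emph{The remainder has few parameters.} Put $X_i=A^iX$ and $Y_j=YA_0^j$, so that $\|X_i\|_2\le\M_A^{i+1}$ and $\|Y_j\|_2\le\M_A^j$. Since $A^k-A_0^k=\sum_{i+j=k-1}X_iY_j$,
\[
e^{\tau A}-e^{\tau A_0}=\sum_{i,j\ge0}\frac{\tau^{i+j+1}}{(i+j+1)!}\,X_iY_j.
\]
For $0\le\tau\le T\M_\Delta$, the terms with $i+j\ge D$ have total norm at most
\[
\sum_{k>D}\frac{k(\tau\M_A)^k}{k!}\le e^{-D}\sum_{k\ge1}\frac{k(e\tau\M_A)^k}{k!}\le e^{\mathcal O(T)-D}.
\]
Choose an integer $D\ge T+\ln m$, with $D=\mathcal O(T+\ln m)$, such that dropping these terms in \eqref{eq:unroll} changes $h_\theta-h_\theta^0$ by at most $1/m$ on every admissible input.

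The truncated difference is determined by $(X_i)_{i<D}$, $(Y_j)_{j<D}$, $W_B$, $W_C$, $p$, $q$ and $w$, which have $\mathcal O(DrNd)$ entries. Measure such a tuple by the largest spectral norm of its blocks. The tuples that occur lie in a ball of radius $e^{\mathcal O(D)}$. The truncated difference has at most $TD^2$ terms, and the coefficients $\tau^k/k!$ and their derivatives are at most $e^{T\M_\Delta}$. Changing one factor at a time thus shows that it is $e^{\mathcal O(D)}$-Lipschitz on these tuples, uniformly in the input.

By comparing volumes, any subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^k$. Hence there is a set $\mathcal G$ of functions, independent of the sample, with $\ln|\mathcal G|=\mathcal O(D^2T^2Nd)$, such that every $h_\theta$ is uniformly within $2/m$ of $h^0_\theta+g$ for some $g\in\mathcal G$.

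\emph{The union bound.} For each $g\in\mathcal G$, apply Theorem~\ref{thm:main} at level $\delta/|\mathcal G|$ to the models $h^0_\theta$, with label $(u,z)$ and loss $y\mapsto l(y+g(u),z)$. The smaller level adds $\mathcal O(DT\sqrt{Nd/m})$ to the bound, and the approximation adds $4\mathfrak l_l/m$. This proves \eqref{eq:poly}.

\emph{The printed rate.} Suppose that the original class has $s_A+\eta>0$, and compute $\cC_0$ from $\rho_->1$. Then $T(T-1)/2\le S_2\le e^{\mathcal O(T)}$, so $T^2\sqrt{Nd}=\mathcal O(\cC_0)$ and $\ln\cC_0=\mathcal O(T+\ln(2P))$. Set $\cC'=a\,\cC_0\ln^{3/2}(2P)$ with $a\ge1$, and let $\lambda\ge0$ be the logarithm in \eqref{eq:source}. From $\ln m=2\lambda+2\ln(3\cC'/\mathfrak c_l)$ we get
\[
T+\ln m=\mathcal O\bigl((1+\lambda)(1+\ln a)\,T\ln(2P)\bigr).
\]
The first term of \eqref{eq:poly} is therefore at most
\[
\mathcal O\Bigl(\frac{1+\ln a}{a}\Bigr)\,\frac{\cC'(1+\lambda)}{\sqrt m}.
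\]
A sufficiently large constant $a$ makes the leading factor at most $12\,\mathfrak l_l$, which gives \eqref{eq:source}.
\end{proof}

\end{document}
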